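# How Many Samples Is a Round of Communication Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex stochastic optimization with intermittent communication in a given dimension $d$. The known min-max theory for this setting needs $d$ to exceed the total number of samples $N$, and so it does not describe what happens as data accumulate. (1) We give an algorithm that attains the optimal statistical error, up to logarithms, in $\tilde O(d^{2/3})$ rounds for every $N$. (2) Our main result is a lower bound on the cost of going below this threshold. At accuracies beyond the reach of the standard baselines, using $A$ times fewer rounds requires $\tilde\Omega(A^6)$ times more samples, all the way down to $\sqrt d$ rounds. The bound holds for all randomized algorithms, any number of local steps, and a fixed oracle with independent noise. (3) In the natural scaling, linear speedup therefore takes $\tilde\Theta(\min\{N^{1/4},d^{2/3}\})$ rounds, with or without local steps.

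## 1 Introduction

Communication is often the scarce resource in distributed training. In the intermittent communication model [1], each of $M$ machines computes $K$ stochastic gradients between communications, for $R$ rounds. This uses $N=MKR$ samples in total. The usual goal is *linear speedup*: matching the error of one machine that processes all $N$ samples, with $R$ as small as possible.

Woodworth et al. [2] compared local SGD with minibatch SGD in this model. They found that neither dominates, and asked for an optimal algorithm. Woodworth, Bullins, Shamir and Srebro [3] then showed that, up to logarithms, it is optimal to run the better of accelerated minibatch SGD and accelerated SGD on one machine. Linear speedup then takes about $N^{1/4}$ rounds.

The hard instance of [3] has more dimensions than samples. For a model of a fixed size, its conclusion stops applying once there are enough data. Must communication keep growing with $N$? And if we can afford only a few rounds, how much extra data would compensate?

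### Our contributions

In Section 3 we show that **$\tilde O(d^{2/3})$ rounds always suffice for linear speedup**. The algorithm takes no local steps, and it also applies to non-smooth objectives.

In Section 4 we prove a **trade-off between rounds and samples**. Suppose an algorithm with $R\ge\sqrt d$ rounds reaches an error $\epsilon$ that is below those of both baselines by a polylogarithmic factor. Then it must use
$$N=\tilde\Omega\Big(\frac{\sigma^2B^2}{\epsilon^2}\cdot\frac{d^4}{R^6}\Big)$$
samples. For $R$ slightly below $\sqrt d$, no polynomial number of samples gives more than a polylogarithmic improvement over the baselines.

Together these results **determine the round complexity of linear speedup in every dimension**. They leave one gap: we do not give an algorithm that matches the trade-off strictly between $\sqrt d$ and $d^{2/3}$ rounds.

## 2 Preliminaries

The objective $F:\mathbb R^d\to\mathbb R$ is convex and $H$-smooth. It has a minimizer $x^*$ with $\|x^*\|\le B$, and $F^*=F(x^*)$. As in [3], a query at $x$ returns $g(x;z)$ for a fresh sample $z$ from a fixed distribution, where
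$$\mathbb E\,g(x;z)=\nabla F(x),\qquad \mathbb E\|g(x;z)-\nabla F(x)\|^2\le\sigma^2 .$$
We call this class $\mathcal F_d(H,B,\sigma^2)$. The *natural scaling* is $H=B=\sigma=1$.

A query may depend on all answers from earlier rounds, on earlier answers at the same machine, and on shared randomness. Message sizes are unrestricted. Throughout,
$$L=\lceil C_0\log(2dN)\rceil$$
for a sufficiently large universal constant $C_0$. Tildes hide powers of $L$.

**Existing analyses.** Dimension-dependent bounds come mainly from parallel non-smooth optimization, which began with Nemirovski [4]. Randomized smoothing needs $O(d^{1/4}/\epsilon)$ rounds [5]. Bubeck et al. [6] improved this to $\tilde O(d^{1/3}\epsilon^{-2/3})$, and Carmon et al. [7] attained that depth with few samples. Both bounds grow polynomially with $1/\epsilon$. Cutting-plane methods avoid this growth, but they use $\tilde O(d)$ rounds and extra samples (see [8, Remark 1]). The lower bound of [6] concerns exact gradients and stops at $\sqrt d$ rounds.

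| | Rounds | Samples |
|---|---|---|
| Accelerated minibatch SGD [9] | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ |
| Carmon et al. [7], Lipschitz $F$ | $d^{1/3}\epsilon^{-2/3}$ | $\epsilon^{-2}+d^{1/3}\epsilon^{-2/3}$ |
| Cutting planes, Lipschitz $F$ | $d$ | $d\cdot\mathrm{poly}(1/\epsilon)$ |
| **Upper bound (Section 3)** | $d^{2/3}$ | $\epsilon^{-2}+d^{2/3}$ |
| **Lower bound (Section 4)** | $R\ge\sqrt d$ | $\epsilon^{-2}\,d^4/R^6$ |

*Table 1: Cost of error $\epsilon$ in the natural scaling, with logarithms omitted. The last row applies when $\epsilon$ is below the errors of both baselines.*

## 3 Good News: $d^{2/3}$ Rounds Are Enough

The upper bound uses only convexity, unbiasedness, and the condition
$$\mathbb E\|g(x;z)\|^2\le\sigma^2+2H\,(F(x)-F^*).\tag{1}$$
Every member of $\mathcal F_d(H,B,\sigma^2)$ satisfies (1). With $H=0$, it describes non-smooth problems whose stochastic subgradients have bounded second moment.

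**Theorem 1.** *Suppose $F$ is convex, $\|x^*\|\le B$, and the oracle is unbiased and satisfies (1). If $R\ge L^6d^{2/3}$, there is an algorithm without local steps such that, for a universal constant $c$,*
$$\mathbb EF(\hat x)-F^*\le c\Big(L^2\frac{\sigma B}{\sqrt{N}}+L^4\frac{HB^2}{N}\Big).$$

The proof is in Appendix A. The algorithm maintains a Gaussian whose average suboptimality is $\epsilon$ and whose mean is within $\tilde O(d)$ standard deviations of $x^*$. Each round queries a sample from a Gaussian and reweights the answers to simulate many SGD steps, as in [7]. Acceleration with a ball oracle [10] then covers the distance to $x^*$ in $\tilde O(d^{2/3})$ rounds. We implement the acceleration by querying at running averages [11].

The difficulty is to keep $x^*$ close while the Gaussian shrinks. Lattimore and György [12] adapt a Gaussian using Hessian estimates in bandit optimization. Here we avoid estimating the Hessian accurately. We run SGD on the columns of a matrix, and need only that this matrix nearly preserves the single unknown vector pointing to $x^*$. The asymmetric Hessian estimates of Jambulapati, Sidford and Tian [8] have dimension-free variance on any fixed vector, and this is what preserves the statistical rate.

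## 4 Bad News: Fewer Rounds Cost a Sixth Power

**Theorem 2.** *Let $R\le d/L^3$. For every randomized algorithm there is an instance in $\mathcal F_d(H,B,\sigma^2)$ on which, for a universal constant $c>0$,*
$$\mathbb EF(\hat x)-F^*\ \ge\ \frac{c}{L^9}\min\Big\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}},\ \frac{\sigma B}{\sqrt N}\cdot\frac{\sqrt d}{(1+R/\sqrt d)^3}\Big\}.$$
*The third term can be omitted if $R\le\sqrt d/L^2$. The objective can be taken $\sigma$-Lipschitz if $\sigma B/(\sqrt R\,(1+R/\sqrt d))$ is included in the minimum.*

The proof is in Appendix B. The objective combines Nemirovski's chain of hidden directions [4] with a *wall*, an idea from [6]. The wall conceals the chain from queries that move far in unexplored directions.

When the chain is longer than $\sqrt d$, the gradient of our wall leaks information about undiscovered directions. We define the wall through constraints on partial sums, which has two effects. The leak is only a $\tilde O(d^{-1/2})$ fraction of the wall's slope, and it involves only the next $\tilde O(R^4/d^2)$ directions. The oracle can therefore let the leak escape about $d^2/R^3$ times and hide it in noise otherwise.

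Hiding information in rare oracle answers follows [3, 13]. A fixed oracle does not know what the algorithm has already discovered, so it cannot tell what to hide. We resolve this by combining randomized multilevel debiasing [14] with a noisy stopping rule in the spirit of the sparse vector technique [15].

**The cost of saving rounds.** For $R\ge\sqrt d$, the third term is at least $\sigma Bd^2/(8R^3\sqrt N)$. Solving for $N$ gives the trade-off in the introduction. At $R=d^{2/3}/A$, the sample overhead is $\tilde\Omega(A^6)$.

In the natural scaling, the third term is at least $1/(8R^2)$ whenever $N\le d^4/R^2$. The two baselines of [3] thus remain optimal, up to logarithms, far beyond $N=d$. For Lipschitz objectives with $K=1$ and $R\ge\sqrt d$, taking $H$ large shows that the error $\tilde O(\sqrt d/R^{3/2})$ of [6, 7] cannot be improved when $N\le(d/R)^3$.

**Corollary 1.** *Suppose $HB\le\sigma\sqrt N$. Fix a constant $a\ge5$ and let $M\ge L^{2a+20}$. Up to powers of $L$, the number of rounds that is necessary and sufficient to guarantee error $L^a\sigma B/\sqrt N$ from $N$ samples is*
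$$1+\min\big\{(HB/\sigma)^{1/2}N^{1/4},\ d^{2/3}\big\}.$$

*Proof.* Sufficiency follows from Theorem 1 and the guarantee $O(HB^2/R^2+\sigma B/\sqrt N)$ for accelerated minibatch SGD [9].

For necessity we may assume $R\le d/L^3$. The condition on $M$ makes the second term of Theorem 2 exceed the target. Hence either $R^2=\tilde\Omega(HB\sqrt N/\sigma)$ or $(1+R/\sqrt d)^3=\tilde\Omega(\sqrt d)$. The second alternative gives $R=\tilde\Omega(d^{2/3})$ unless $d$ is polylogarithmic, in which case that bound is trivial. ∎

## 5 Future work

The main open question is whether $\tilde O\big((\sigma B/\epsilon)^2d^4/R^6\big)$ samples suffice throughout $\sqrt d\ll R\ll d^{2/3}$. An affirmative answer would complete the min-max picture in the natural scaling.

Two features of the model also deserve attention. Our algorithm sends all $K$ gradients from each machine, and we do not know the round complexity when each machine may send only one vector. Our hard oracle, like that of [3], has heavy tails and is not the gradient of a smooth convex loss. Either restriction on the noise might lower the cost of saving rounds.

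## A Proof of Theorem 1

Notation is local to each appendix. In both, $\lesssim$, $O(\cdot)$ and $c$ refer to universal constants that do not depend on $C_0$.

Let $E_0=\sigma B+HB^2$ and set
$$D=L^3d,\quad \rho=\frac{4B}D,\quad m=9\lceil L^{10/3}d^{2/3}\rceil,\quad \beta=\frac1{m+1},\quad C=40,$$
$$b=MK\Big\lfloor \frac R{2L^2m}\Big\rfloor,\qquad n=\frac{mb}9,\qquad \epsilon_*=\frac{2L\sigma B}{\sqrt n}+\frac{2L^2HB^2}{n}.$$
By merging rounds, we have $2L^2m$ rounds with $b$ queries each. Also $N/(36L^2)\le n\le N$, so it suffices to achieve error $O(\epsilon_*)$. Every $\epsilon\ge\epsilon_*$ satisfies
$$n\epsilon^2\ge L^2B^2(\sigma^2+H\epsilon),\qquad E_0\le N\epsilon.\tag{2}$$
Writing $r=\|x-x^*\|$, convexity and (1) give
$$\|\nabla F(x)\|\le\sigma+2Hr,\qquad F(x)-F^*\le\sigma r+2Hr^2.\tag{3}$$

Call $(\mu,\Sigma)$ **$\epsilon$-good** if
$$\|\mu\|\le B,\qquad 0\prec\Sigma\preceq\rho^2I,\qquad \|x^*-\mu\|_{\Sigma^{-1}}\le D,\qquad \mathbb E_{\mathcal N(\mu,\Sigma)}F-F^*\le\epsilon .$$

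### A.1 One epoch

Given an $\epsilon$-good pair, change coordinates:
$$f(y)=F(\mu+\Sigma^{1/2}y)-F^*,\qquad v=\Sigma^{-1/2}(x^*-\mu).$$
The oracle for $f$ has second moment at most $\rho^2(\sigma^2+2Hf)$. The convex set
$$\mathcal W=\{w:\|w\|\le D,\ \|\mu+\Sigma^{1/2}w\|\le B\}$$
contains $0$ and $v$. We use stepsizes $\eta=LD^2/(n\epsilon)$ and $\kappa=Ld/(n\epsilon)$.

We describe Gaussian distributions using auxiliary independent standard Gaussian vectors $z_0,z_1,\dots$. Let $\mathsf E$ denote expectation over these vectors, with the algorithm's history fixed.

Start from $X_1=z_0$, $\bar w_1=0$ and $T_1=I$. Round $t$ proceeds as follows.

1. Draw $b$ independent points from the law $q_t$ of $(1-\beta)X_t+\beta\bar w_t$, and query them.

2. Process the answers one at a time, numbering steps consecutively through the epoch. The first step of the round has $w_i=\bar w_t$. Step $i$, with query $y_i$ and answer $g_i$, defines
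$$S_i=I-(I+C^2T_iT_i^\top)^{-1},\quad W_i=w_i+C\sqrt m\,S_iz_t,\quad Y_i=(1-\beta)X_t+\beta W_i .$$
Let $p_i=\mathcal N(\bar y_i,V_i)$ be the law of $Y_i$. Set
$$\hat g_i=\frac{p_i(y_i)}{q_t(y_i)}g_i,\qquad u_i=V_i^{-1}(y_i-\bar y_i),$$
$$w_i^+=\Pi_{\mathcal W}(w_i-\eta\hat g_i),\qquad T_{i+1}=T_i-\kappa\hat g_iu_i^\top T_i .$$
End the round if $\|w_i^+-\bar w_t\|>m/L$; call this an *exit*. Also end it if its $b$ answers are used, if $i=n$, or if $\|T_{i+1}\|_F^2>Ld$. Otherwise continue with $w_{i+1}=w_i^+$.

3. Let $\bar w_{t+1}$ be the midpoint of $\bar w_t$ and the last $w_i^+$. Let $X_{t+1}=X_t+\frac1b\sum_{i\in\text{round }t}(Y_i-X_t)$.

The epoch *aborts* if $\|T_{i+1}\|_F^2>Ld$, or if $m$ rounds end before step $n$. Otherwise it stops after step $n$ and forms
$$Z=\frac9{10}z_0+\frac1{10n}\sum_{i=1}^nW_i .$$
If $Z$ has law $\mathcal N(\mu',\Sigma')$ in the original coordinates, the epoch returns $\big(\mu',(\Sigma'^{-1}+\rho^{-2}I)^{-1}\big)$.

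### A.2 Moment bounds

Let $\mathbb E_i$ denote expectation conditional on the steps before $i$. Then
$$\mathbb E_i\hat g_i=\bar g_i:=\mathsf E\nabla f(Y_i),\qquad \mathbb E_i\hat g_iu_i^\top=\Lambda_i .$$
By Gaussian integration by parts, $\Lambda_i$ is the Hessian at $0$ of $a\mapsto\mathsf Ef(Y_i+a)$. It is therefore symmetric and positive semidefinite.

Put $\phi_i=\mathsf Ef(Y_i)$. For $p\in\{0,v\}$, put
$$\mathcal B^p(y)=f(p)-f(y)-\langle\nabla f(y),p-y\rangle\ge0,\qquad \mathcal B_i^p=\mathsf E\,\mathcal B^p(Y_i).$$

**Lemma 1.** *Let $\epsilon\ge\epsilon_*$ and $G_i^2=n\epsilon(\epsilon+\phi_i)/(L^2D^2)$. For every vector $a$ determined before step $i$,*
$$\mathbb E_i\|\hat g_i\|^2\lesssim G_i^2,\qquad \mathbb E_i\|\hat g_i\|^2\langle u_i,a\rangle^2\lesssim LG_i^2\|a\|^2,\qquad \|\Lambda_iv\|\lesssim\sqrt L\,(\epsilon+\mathcal B_i^0+\mathcal B_i^v).$$

*Proof.* All norms of functions below are taken under $p_i$.

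The coefficient of $z_0$ in $X_t$ is at least $1-n\beta/b\ge8/9$. Hence $q_t$ and $p_i$ have covariance at least $I/2$. Their means differ by at most $1/L$. Their covariances differ by $\beta^2mC^2S_i^2\succeq0$, whose Frobenius norm is at most $C^2\sqrt d/m\le1/(16L)$.

Choose coordinates in which $q_t$ is standard and $p_i$ has independent coordinates $\mathcal N(a_j,1+\lambda_j)$. Then $\sum a_j^2\le2/L^2$ and $\sum\lambda_j^2\le1/(64L^2)$. For $k=2L$, a Gaussian integral gives
$$\mathbb E_{p_i}\Big(\frac{p_i}{q_t}\Big)^k=\prod_j\frac{\exp\big(\frac{k(k+1)a_j^2}{2(1-k\lambda_j)}\big)}{(1+\lambda_j)^{k/2}(1-k\lambda_j)^{1/2}}\le\exp\Big(k^2\sum_j(\lambda_j^2+2a_j^2)\Big).$$
Thus $\|p_i/q_t\|_{2L}\le2$. Also $\|\langle u_i,a\rangle\|_{4L}\lesssim\sqrt L\|a\|$.

By induction, $X_t$ and $Y_i$ have mean in $\mathcal W$ and covariance at most $C^2I$. In the original coordinates this covariance has trace at most $B^2$. So (2) and (3) give $\|h\|_2\le e^L\epsilon$ for each $h\in\{f,\mathcal B^0,\mathcal B^v\}$. For any $\psi\ge0$, Hölder's inequality and interpolation now yield
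$$\mathbb E_{p_i}[h\psi]\le\|\psi\|_L\,\|h\|_1^{1-2/L}\|h\|_2^{2/L}\le e^2\|\psi\|_L(\|h\|_1+\epsilon).\tag{4}$$

We have $\mathbb E_i\|\hat g_i\|^2\le\rho^2\,\mathbb E_{p_i}[(p_i/q_t)(\sigma^2+2Hf)]$. The first claim follows from (4) and (2). The second follows in the same way with $\psi=(p_i/q_t)\langle u_i,a\rangle^2$.

For the third, note that $\langle\nabla f,v\rangle=f(v)-f(0)+\mathcal B^0-\mathcal B^v$. Since $\Lambda_i$ is symmetric and $u_i$ has mean zero under $p_i$,
$$\Lambda_iv=\mathbb E_{p_i}[u_i\langle\nabla f,v\rangle]=\mathbb E_{p_i}[u_i(\mathcal B^0-\mathcal B^v)].$$
Apply (4) with $\psi=|\langle u_i,a\rangle|$ for unit vectors $a$. ∎

### A.3 Progress in one epoch

**Lemma 2.** *If the input is $\epsilon$-good and $\epsilon\ge\epsilon_*$, then with probability $1-O(1/L)$ the epoch returns a $0.95\epsilon$-good pair.*

*Proof.* Sums run over the steps actually performed. Whether a step is performed is determined by its past.

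**The basic inequality.** We have $m(Y_i-X_t)=W_i-Y_i$. For $p\in\{0,v\}$, convexity therefore gives
$$m\big(f(Y_i)-f(X_t)\big)+f(Y_i)-f(p)+\mathcal B^p(Y_i)\le\langle\nabla f(Y_i),W_i-p\rangle .$$
Integration by parts and $S_i^2\preceq C^2T_iT_i^\top$ bound the $\mathsf E$-expectation of the right side:
$$\langle\bar g_i,w_i-p\rangle+\beta mC^2\operatorname{tr}(\Lambda_iS_i^2)\le\langle\bar g_i,w_i-p\rangle+C^4\operatorname{tr}(T_i^\top\Lambda_iT_i).$$
By Jensen's inequality,
$$\sum_{i\in\text{round }t}\big(\phi_i-\mathsf Ef(X_t)\big)\ge b\big(\mathsf Ef(X_{t+1})-\mathsf Ef(X_t)\big).$$

If round $t$ ends at $w^+$, the midpoint rule gives
$$\|\bar w_t-p\|^2-\|w^+-p\|^2=2\big(\|\bar w_t-p\|^2-\|\bar w_{t+1}-p\|^2\big)-\tfrac12\|w^+-\bar w_t\|^2 .$$
Let $\nu$ be the number of exits. Summing the usual projected gradient inequality over all steps gives
$$\sum_i\langle\hat g_i,w_i-p\rangle\le\frac{D^2}\eta-\frac{\nu m^2}{4\eta L^2}+\frac\eta2\sum_i\|\hat g_i\|^2 .$$

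Combining these bounds with $mb=9n$ and $\mathsf Ef(X_1)\le\epsilon$, we obtain
$$9n\,\mathsf Ef(X_{\rm end})+\sum_i(\phi_i+\mathcal B_i^p)+\frac{\nu m^2}{4\eta L^2}\le9n\epsilon+nf(p)+\mathcal E,\tag{5}$$
where
$$\mathcal E=\frac{n\epsilon}L+\frac\eta2\sum_i\|\hat g_i\|^2+\sum_{p\in\{0,v\}}\Big|\sum_i\langle\bar g_i-\hat g_i,w_i-p\rangle\Big|+C^4\sum_i\operatorname{tr}(T_i^\top\Lambda_iT_i).$$

**Bounding $\mathcal E$.** Let $\Psi=\mathbb E\sum_i(\epsilon+\phi_i)$, which is finite. Then $\mathbb E\sum_iG_i^2=n\epsilon\Psi/(L^2D^2)$. By Lemma 1, the second term of $\mathcal E$ has expectation $O(\Psi/L)$. The martingale terms have expectation $O(\sqrt{n\epsilon\Psi}/L)$.

For the last term, each performed step has $\|T_i\|_F^2\le Ld$. Applying Lemma 1 to each column gives
$$\mathbb E_i\|T_{i+1}\|_F^2\le\|T_i\|_F^2-2\kappa\operatorname{tr}(T_i^\top\Lambda_iT_i)+c\kappa^2L^2d\,G_i^2.\tag{6}$$
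Summing shows that
$$\mathbb E\sum_i\operatorname{tr}(T_i^\top\Lambda_iT_i)\lesssim \frac{n\epsilon}L+\frac{Ld^2}{D^2}\Psi .$$
Altogether, $\mathbb E\mathcal E\lesssim(n\epsilon+\Psi)/L$.

Taking $p=v$ in (5) gives $\Psi\le10n\epsilon+\mathbb E\mathcal E$. Since $L$ is large, $\Psi\lesssim n\epsilon$. Using (5) again, with $f(0)\le\epsilon$, gives
$$\mathbb E\mathcal E\lesssim \frac{n\epsilon}L,\qquad \mathbb E\sum_i\mathcal B_i^p\lesssim n\epsilon,\qquad \mathbb E\nu\lesssim \frac{L^3D^2}{m^2}\le \frac mL.\tag{7}$$

**Aborting is unlikely.** By (6), the final value of $\|T\|_F^2$ has expectation $O(d)$. It therefore exceeds $Ld$ with probability $O(1/L)$. Running out of rounds requires at least $8m/9$ exits, because $m/9$ full rounds complete the epoch. By (7), this also has probability $O(1/L)$.

**The matrix nearly preserves $v$.** Let $e_i=T_iv-v$, so $e_1=0$. While $\|e_i\|\le D/10$, Lemma 1 and $\Lambda_i\succeq0$ give
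$$\mathbb E_i\|e_{i+1}\|^2\le\|e_i\|^2+\kappa D\|\Lambda_iv\|+c\kappa^2LD^2G_i^2 .$$
Stop this process when its norm first exceeds $D/10$. By Lemma 1 and (7), its final squared norm has expectation
$$O(L^{3/2}dD+Ld^2)=O(D^2/L).$$
Hence, with probability $1-O(1/L)$, the epoch does not abort, $\mathcal E\le n\epsilon/2$, and every $\|e_i\|\le D/10$. Assume this event.

**The output is good.** The definitions give $10nZ=9nX_{\rm end}+\sum_iY_i$. So Jensen's inequality and (5) with $p=v$ give $\mathsf Ef(Z)\le0.95\epsilon$. The mean $\mathsf EZ$ lies in $\mathcal W$ and has norm at most $D/10$.

Next,
$$v^\top(I-S_i)v=\min_a\big(\|a\|^2+\|v-CT_ia\|^2\big)\le D^2/C^2+\|e_i\|^2\le0.011D^2 .$$
Let $\bar S=\frac1n\sum_iS_i$. Since $0\preceq\bar S\preceq I$, we get $\|(I-\bar S)v\|\le0.105D$.

As an affine function of the auxiliary vectors, $Z$ equals $v$ at
$$z_t=\frac{10v}{C\sqrt m}\quad(1\le t\le m),\qquad z_0=\frac{10}9\big((I-\bar S)v-\mathsf EZ\big).$$
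These vectors have total squared norm at most $D^2/4$. Hence $\|x^*-\mu'\|^2_{\Sigma'^{-1}}\le D^2/4$.

Adding $\rho^{-2}I$ to the precision increases this quantity by at most $4B^2/\rho^2=D^2/4$. It also reduces the covariance, which cannot increase the expectation of a convex function. ∎

### A.4 Completing the proof

By (3), the pair $(0,\rho^2I)$ is $4E_0$-good. Run epochs with $\epsilon=4E_0(0.95)^j$, $j=0,1,\dots$, while $\epsilon\ge\epsilon_*$. There are at most $1+20\log(4N)$ epochs. For large $C_0$, Lemma 2 shows that with probability at least $1/2$ they all succeed. The final mean then has suboptimality at most $\epsilon_*$. A run that aborts returns $0$.

Make $L$ independent runs, using at most $L^2m$ rounds. They give points $x_1,\dots,x_L$ of norm at most $B$, with suboptimalities $\Delta_j$. Except with probability $2^{-L}$, some $\Delta_{j_0}\le\epsilon_*$.

To select a point, estimate $\Delta_j-\Delta_k$ by $\langle g(x;z),x_j-x_k\rangle$, with $x$ uniform on the segment between them. This estimate is unbiased. Its second moment is at most $4B^2(\sigma^2+2H\max\{\Delta_j,\Delta_k\})$.

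Let $\hat\Delta_{jk}$ be the median of $L$ averages of $\lfloor n/L\rfloor$ such estimates. These queries fit in the remaining rounds. By (2) and Chebyshev's inequality, except with probability $L^22^{-L}$, every pair satisfies
$$|\hat\Delta_{jk}-(\Delta_j-\Delta_k)|\le\tfrac14\big(\epsilon_*+\max\{\Delta_j,\Delta_k\}\big).$$

Output the $x_j$ minimizing $\max_k\hat\Delta_{jk}$. The score of $j_0$ is at most $\epsilon_*/2$. So the chosen index has $\hat\Delta_{jj_0}\le\epsilon_*/2$, which forces $\Delta_j\le3\epsilon_*$. By (2) and (3), the failure events add $O(L^22^{-L}E_0)=O(\epsilon_*)$ to the expected error. ∎

## B Proof of Theorem 2

### B.1 The objective

By rescaling, assume $B=3$. Set
$$T=2RL+1,\quad h=\frac H3,\quad \theta=2\sqrt{L/d},\quad \Delta=\tfrac12T^{-3/2},\quad c_s=T^{-1/2}-s\Delta .$$
For a parameter $0<\gamma\le h\Delta/2$ chosen later, set
$$\ell=\gamma(1+72T\theta),\qquad \alpha=\frac\gamma{32T},\qquad J=\big\lceil(2\theta\ell/\alpha)^2\big\rceil .$$
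Note that $J$ does not depend on $\gamma$. The assumption $R\le d/L^3$ gives
$$T\le d/2,\qquad T\theta^2\le\tfrac12,\qquad \theta\sqrt L\le\tfrac12,\qquad 16\ell\theta\le2\gamma\le h\Delta.\tag{8}$$

Let $u_1,\dots,u_T$ be a uniformly random orthonormal family. For $x,y\in\mathbb R^d$, write $x_s=\langle u_s,x\rangle$ and $y_s=\langle u_s,y\rangle$. Define
$$G(x)=\max_{y\in\mathbb R^d,\ q\in\mathbb R_+^T}\ \langle y,x\rangle+\sum_sq_s(c_s-x_s)-\frac{\|y\|^2+\|q\|^2}{2h}\tag{9}$$
subject to
$$\frac{\|y\|^2}{\ell^2}+\frac{\sum_sq_s}\gamma\le1,\qquad \sum_{j\le s}y_j\le\alpha s\quad(1\le s\le T).$$
The variable $y$ is the wall and $q$ is the chain. The maximizer is unique, and $\nabla G(x)=y-\sum_sq_su_s$.

The function $G$ is nonnegative and convex. It is $2h$-smooth, because it composes the conjugate of a $1/h$-strongly convex function with an affine map of Lipschitz constant $\sqrt2$.

The hard objective is
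$$F(x)=G(x)+r(x),\qquad r(x)=\alpha\sqrt T\big(\sqrt{1+\|x\|^2}-1\big).$$
It is convex, $H$-smooth and $3\ell$-Lipschitz. At $x^\circ=T^{-1/2}\sum_su_s$, the last partial-sum constraint gives $G(x^\circ)\le\alpha\sqrt T$. Consequently,
$$F^*\le\sqrt2\,\alpha\sqrt T\le\frac\gamma{16\sqrt T}.\tag{10}$$
Since $r\le F$, the first inequality also shows that minimizers have norm at most $3$.

Fix $0\le k<T$, and let $x_\perp$ be the part of $x$ orthogonal to $u_1,\dots,u_k$. Call $x$ **$k$-generic** if, for every $s>k$,
$$|x_s|\le\theta\|x_\perp\|,\qquad \sum_{j=k+1}^sx_j\le\theta\sqrt{s-k}\,\|x_\perp\| .$$
Suppose $x$ is determined by $u_1,\dots,u_k$ and independent randomness. Concentration on the sphere then gives
$$\Pr(x\text{ is not $k$-generic})\le3Te^{-\theta^2(d-T)/2}\le3Te^{-L}.\tag{11}$$

### B.2 What a generic query reveals

The *$k$-reduced problem* is (9) with $q_s=0$ for $s>k+1$, and without the partial-sum constraints for $s>k+J$. It involves no direction beyond $u_{k+J}$.

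**Lemma 3.** *If $x$ is $k$-generic, then (9) and the $k$-reduced problem have the same maximizer.*

*Proof.* The KKT conditions give $\nu\ge0$ and $n_s\ge0$ such that
$$q_s=h(c_s-x_s-\nu)_+,\qquad \kappa y=x-\sum_sn_su_s,\qquad \kappa=\frac1h+\frac{2\gamma\nu}{\ell^2}.$$
The part of $x$ orthogonal to all the $u_s$ therefore has norm at most $\kappa\ell$. Genericity and (8) give $\|x_\perp\|\le2\kappa\ell$.

Suppose $q_s>0$ for some $s\ge k+2$, and put $\xi=\theta\|x_\perp\|$. Then $\gamma\ge q_{k+1}>h(\Delta-2\xi)$, so $\xi>\Delta/4$. Also $\nu<c_s-x_s\le2T\Delta+\xi\le9T\xi$. Therefore
$$\|x_\perp\|\le\frac{2\ell}h+\frac{36\gamma T\theta}\ell\|x_\perp\|\le\frac{2\ell}h+\frac12\|x_\perp\| .$$
This gives $\xi\le4\ell\theta/h\le\Delta/4$, a contradiction.

Next, $y_s\le x_s/\kappa$ for every $s$. For $j>J$, it follows that
$$\sum_{s\le k+j}y_s\le\alpha k+2\theta\ell\sqrt j<\alpha(k+j).$$
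These constraints are inactive, so removing them does not change the maximizer. ∎

**Lemma 4.** *For each $k<T$ there is a vector $y^k(x)$ determined by $x,u_1,\dots,u_k$, and a vector $w^k(x)$ determined by $x,u_1,\dots,u_{k+1}$, with the following property. If $x$ is $k$-generic, the maximizer of (9) satisfies*
$$\|y-y^k\|\le12\ell\theta\sqrt L,\qquad \Big\|\sum_sq_su_s-w^k\Big\|\le12\ell\theta\sqrt L,$$
*and $F(x)-F^*\ge\gamma/(16\sqrt T)$.*

*Proof.* **A feasible direction.** If $x_\perp\ne0$, let $\omega$ be the unit vector along
$$\frac{x_\perp}{\|x_\perp\|}-\theta\sum_{j=1}^{T-k}\big(\sqrt j-\sqrt{j-1}\big)u_{k+j}.$$
The subtracted vector has squared norm at most $\theta^2\sum_{j\le T}1/j\le\theta^2L$. Thus $\omega$ is within $2\theta\sqrt L\le1$ of $x_\perp/\|x_\perp\|$. It is orthogonal to $u_1,\dots,u_k$, and genericity makes all its partial sums nonpositive.

**Suboptimality.** If $\theta\|x_\perp\|\le1/(4\sqrt T)$, take $y=0$ and $q=\gamma e_T$ in (9). This gives
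$$G(x)\ge\frac\gamma{4\sqrt T}-\frac{\gamma^2}{2h}\ge\frac\gamma{8\sqrt T}.$$
Otherwise $\|x_\perp\|\ge8\ell/h$ by (8). Taking $y=\ell\omega$ and $q=0$ then gives $G(x)\ge\ell\|x_\perp\|/4\ge\gamma/(8\sqrt T)$. In both cases, subtracting (10) proves the claim.

**The wall.** Let $V(z,\tau)$ be the maximum of $\langle q,z\rangle-\|q\|^2/(2h)$ over $q\ge0$ with $\sum_sq_s\le\tau$. Its maximizer is $q_s=h(z_s-\nu)_+$, for the least feasible $\nu\ge0$. This formula gives two facts:

- The derivative $\partial_\tau V=\nu$ is $1$-Lipschitz in $z$ for the maximum norm.
- The maximizer is $1$-Lipschitz in $\tau$ for the $\ell_1$ norm.

Put $z_s=c_s-x_s$ and $\tau(y')=\gamma(1-\|y'\|^2/\ell^2)$. Then $y$ maximizes
$$\varphi(y')=\langle y',x\rangle-\frac{\|y'\|^2}{2h}+V(z,\tau(y'))$$
subject to $\|y'\|\le\ell$ and the partial-sum constraints.

Define $\varphi_k$ by replacing $z_s$ with $c_s$ for $s>k$. Let $y^k$ maximize $\varphi_k$ over the ball, subject only to the first $k$ partial-sum constraints. As in Lemma 3, the Lagrangian of the corresponding problem in $(y',q)$ is quadratic in $y'$, with some curvature $\kappa>0$. Hence $x_\perp=\kappa y^k_\perp$, and
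$$\frac\kappa2\|y-y^k\|^2\le\varphi_k(y^k)-\varphi_k(y).\tag{12}$$

Obtain $\tilde y$ from $y^k$ by replacing $y^k_\perp$ with $\|y^k_\perp\|\,\omega$. If $x_\perp=0$, let $\tilde y=y^k$. The vector $\tilde y$ satisfies all the constraints and has the same norm as $y^k$. With $\delta=\|\tilde y-y^k\|\le2\ell\theta\sqrt L$,
$$\varphi_k(y^k)-\varphi_k(\tilde y)=\kappa\langle y_\perp^k-\tilde y_\perp,\,y_\perp^k\rangle=\frac{\kappa\delta^2}2 .$$

By the first fact above, $\varphi-\varphi_k$ is Lipschitz on the ball with constant $\theta\|x_\perp\|\cdot2\gamma/\ell\le2\gamma\theta\kappa$. Also $\varphi(y)\ge\varphi(\tilde y)$. Writing $t=\|y-y^k\|$, inequality (12) therefore yields
$$t^2\le\delta^2+4\gamma\theta(t+\delta).$$
Hence $t\le\delta+4\gamma\theta\le6\ell\theta\sqrt L$.

**The chain.** Let $q'$ be the maximizer in $V$ for budget $\tau(y^k)$, using only the first $k+1$ coordinates. Set $w^k=\sum_sq'_su_s$. By Lemma 3, $q$ solves the same problem with budget $\tau(y)$. The second fact gives
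$$\|q-q'\|_1\le|\tau(y)-\tau(y^k)|\le2t. \qquad∎$$

### B.3 An oracle that hides the leak

Fix scales $s\ge8\lambda>0$ such that $j_0=\lfloor\log_2(s/(8\lambda))\rfloor<L$. Given a *target* vector $a$ and a list $a_0,\dots,a_{T-1}$, define a random vector as follows.

Independently for each $j=0,\dots,j_0$, run a Poisson process on $[0,T)$ whose intensity on $[t,t+1)$ is
$$L\exp\big(-2^j\|a-a_t\|/s\big).$$
Let $t_j$ be the integer part of its first arrival, and set $A_j=a_{t_j}$. If there is no arrival, set $A_j=a$. Also set $A_{j_0+1}=a$. With independent coins $b_j\sim\mathrm{Bernoulli}(4^{-j})$, define
$$\mathsf{Mask}_s(a;a_0,\dots,a_{T-1})=A_0+\sum_{j=0}^{j_0}4^jb_j(A_{j+1}-A_j).$$

**Lemma 5.** *The mask has mean $a$ and variance at most $8L^3s^2$. Suppose also that $\|a-a_k\|\le\lambda$, and record $t_j$ as $\infty$ if there is no arrival before time $k+1$. Then:*

1. *$\Pr(t_j=\infty)\le e^{-L/2}$.*
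2. *The $\chi^2$ divergence of the law of $t_j$ under target $a$ from its law under target $a_k$ is $O(4^{j-j_0})$.*

*Proof.* The probability of choosing $a_t$ is at most the intensity on $[t,t+1)$. Splitting at distance $L2^{-j}s$ gives
$$\mathbb E\|A_j-a\|^2\le4^{-j}s^2(L^2+TL^3e^{-L})\le2L^24^{-j}s^2 .$$
The mask equals $a+\sum_j(4^jb_j-1)(A_{j+1}-A_j)$. Its mean is therefore $a$, and its variance is at most $\sum_j4^j\,\mathbb E\|A_{j+1}-A_j\|^2\le8L^3s^2$.

Claim 1 holds because the intensity on $[k,k+1)$ is at least $Le^{-1/8}$.

For claim 2, the intensities under the two targets differ by a factor of at most $e^\zeta$, where $\zeta=2^{j-j_0}/8$. Stop the process at its first arrival or at time $k+1$, whichever comes first. Let $I$ be the integrated intensity for target $a_k$ up to that time. Under that target, $I$ is stochastically dominated by a standard exponential variable. The absolute log likelihood ratio is at most $\zeta(1+2I)$. So the divergence is at most
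$$\mathbb E\big(e^{\zeta(1+2I)}-1\big)^2\le\zeta^2\,\mathbb E\big[(1+2I)^2e^{(1+2I)/4}\big]=O(\zeta^2). \qquad∎$$

Now choose
$$s=\frac\sigma{L^2},\qquad \lambda=\frac\sigma{L^3}\sqrt{\frac R{N(J+L)}},\qquad \gamma=\min\Big\{\frac{h\Delta}2,\ \frac\sigma{4\sqrt K},\ \frac\lambda{12\theta\sqrt L\,(1+72T\theta)}\Big\}.$$
Both errors in Lemma 4 are now at most $\lambda$. Both $s$ and $s/\sqrt K$ are admissible scales for the mask.

With an independent coin $\chi\sim\mathrm{Bernoulli}(1/K)$, the oracle returns
$$g(x)=\nabla r(x)+\mathsf{Mask}_s\big(y;\,y^0,\dots,y^{T-1}\big)-K\chi\,\mathsf{Mask}_{s/\sqrt K}\Big(\sum_tq_tu_t;\,w^0,\dots,w^{T-1}\Big).$$
The two masks are independent, and every call uses fresh randomness. The oracle is unbiased. Its variance is at most $16L^3s^2+K\gamma^2\le\sigma^2$ at every $x$.

### B.4 Limiting the algorithm's progress

**Coins and levels.** Order the $N$ calls by round, respecting each machine's own order. Call a query *active* if $\chi=1$. The second mask is evaluated only on active calls.

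Within a mask, say that $t_j$ is *used* if $b_j=1$ or $b_{j-1}=1$. This has probability at most $5\cdot4^{-j}$. The *cost* of a call is the sum of $4^{j-j_0}$ over its used indices, where each mask has its own $j_0$. The expected total cost is
$$O\Big(\frac{NL\lambda^2}{s^2}\Big)=O\Big(\frac R{L(J+L)}\Big).$$
Also, a machine has more than $L$ active calls in a given round with probability at most $1/L!$. So with probability at least $3/4$, both of the following hold:

- The total cost is at most $RL/(J+L)$.
- Every machine has at most $L$ active calls in every round.

Fix values of all the Bernoulli coins for which both hold. These coins are independent of everything else.

Split the calls into consecutive *blocks*, completing a block as soon as its cost reaches $1$. Give a call in round $r$ the *level*
$$(r-1)L+\#\{\text{earlier active calls on its machine in round }r\}+(J+L)\,\#\{\text{blocks completed before it}\}.$$
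Treat the output as one further query, in round $R+1$. All levels are at most $2RL=T-1$.

**A truncated experiment.** Answer a call of level $k$ with three modifications:

1. Compute the targets from the $k$-reduced problem.
2. If a target is more than $\lambda$ from entry $k$ of its list, replace it with that entry.
3. If a Poisson process has no arrival before time $k+1$, let $A_j$ be entry $k$.

Given the query, this answer involves no direction beyond $u_{k+J}$. We claim that every query in this experiment is generic for its level, with high probability.

Fix a query of level $k$. Consider an *ideal* experiment that agrees with the truncated one until this query's block begins. Within the block, it replaces each target with the list entry at that call's level.

In the ideal experiment, the fixed query depends only on $u_1,\dots,u_k$ and independent randomness. To see this, trace its dependencies:

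- A call in an earlier block has a level $k'$ with $k'+J\le k$.
- An inactive predecessor in the same block has level at most $k$. It introduces no direction beyond its level.
- An active predecessor in the same block has level at most $k-1$. It introduces at most one direction beyond its level.

Thus (11) applies to the fixed query in the ideal experiment.

The earlier calls in its block have total cost below $1$. In particular, none of their evaluated masks has $b_{j_0}=1$. Their answers therefore depend on their targets only through the used indices.

Condition on the directions, the algorithm's randomness, and the history before the block. Apply Lemma 5 successively to these used indices. The likelihood ratio of the truncated experiment to the ideal one has second moment at most
$$\prod\big(1+c\,4^{j-j_0}\big)\le e^c .$$
By Cauchy–Schwarz and (11), the fixed query is non-generic in the truncated experiment with probability $O(\sqrt T\,e^{-L/2})$. A union bound over the $N+1$ queries proves the claim.

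**Returning to the real oracle.** Couple the real and truncated experiments. On a generic query, Lemmas 3 and 4 show that the first two modifications change nothing. By Lemma 5, the third changes the answer with probability at most $2Le^{-L/2}$.

The experiments therefore agree, and the output is generic, except with probability $O(N(\sqrt T+L)e^{-L/2})$. This is at most $1/3$ for large $C_0$. Including the event on the coins, Lemma 4 gives
$$\mathbb EF(\hat x)-F^*\ge\frac\gamma{32\sqrt T}\tag{13}$$
on average over the directions. Hence (13) holds for some fixed choice of them.

**Evaluating the bound.** Put $Q=1+R/\sqrt d$. Then $1+72T\theta\lesssim L^{3/2}Q$ and $J+L\lesssim L^6Q^4$. The three choices in $\gamma$ give
$$\frac\gamma{\sqrt T}\gtrsim\min\Big\{\frac H{L^2R^2},\ \frac\sigma{\sqrt{LKR}},\ \frac{\sigma\sqrt d}{L^9Q^3\sqrt N}\Big\}.$$
This proves the main claim.

If $R\le\sqrt d/L^2$, then $J=1$ and $\ell\le2\gamma$. Drop the third restriction on $\gamma$, and use the oracle $\nabla r+K\chi\nabla G$. Its variance is at most $9K\gamma^2\le\sigma^2$. Define levels without blocks, and answer the truncated experiment from the reduced problems. Each query then depends only on directions up to its level. So (11) and Lemmas 3 and 4 again give (13).

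Finally, $F$ is $\sigma$-Lipschitz if we also require $\gamma\le\sigma/(3(1+72T\theta))$. This adds a term of order at least $\sigma/(L^2Q\sqrt R)$ to the minimum. ∎
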